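# Persistent Change-Points in High Dimensional Gaussian Regression: A Sharp Spacing Threshold Attained in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how close together the change-points of a linear model with $n$ observations and $p\ge n$ standard Gaussian features can be. For jumps of the size of the noise, existing guarantees require a spacing of order at least $\log p$. We show that much less suffices when the coefficients start from zero and changes persist. Suppose that no coordinate changes twice within about $2n/\log n$ observations, that a final stretch of this length is exempt from recovery, and that $\log p=n^{o(1)}$. Let each change move one coordinate by a known amount proportional to the noise level. Then the critical spacing is $2\log p/\log n$, provided this exceeds a certain constant. Below it, no estimator can identify the changes and date them to within $n^{o(1)}$. Above it, a polynomial time algorithm identifies them and dates them to within $O(\log n)$. In particular, a constant spacing suffices when $p$ is polynomial in $n$. If $\log p\gg\log^2 n$, the same threshold is attained for jumps of unknown size, under a lower bound on their entries and an upper bound on their energy. We also prove that the sparse group Lasso can fail at spacing $o(\log p)$ for every tuning when $p\ge n^2$, and that binary responses need a spacing of order $\log p$.

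**Index Terms**—Change-point estimation; High dimensional regression; Phase transition; Sequential decoding; Sparse group Lasso.

## I. INTRODUCTION

A regression model with many features need not change all at once. Its features may enter and leave one at a time, so that the model changes very often although each coefficient changes rarely. The intervals between change-points are then far too short to fit a model on any of them. It is natural to ask how fast such a model can evolve before it becomes impossible to follow.

Zhang, Geng and Lai [1] formulate high dimensional change-point estimation in a way that suits this question. They start the coefficients at zero, take the sparse increments as the unknowns, and estimate them by the sparse group Lasso (SGL). Their explicit rates assume that the minimal spacing $\Delta$ between change-points is of order $n$.

Later work has reduced this requirement [2]–[4]. For jump size $\kappa$ and noise level $\sigma$, the method of [4] needs $\Delta\kappa^2/\sigma^2$ to exceed a diverging multiple of $s_0\log p$, where $s_0$ is the sparsity of the coefficients. For $p<n$, [5] requires sparsity only of the increments. Covariance scanning [6], [7] removes sparsity assumptions, at a price that grows with the norm of the coefficients. When $\kappa\asymp\sigma$, all of these guarantees need $\Delta\gtrsim\log p$. The lower bounds that support such conditions use changes that are visible for only $\Delta$ observations.

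In this paper, we suppose that each change remains visible for more than $2L$ observations, where $L$ is much larger than $\Delta$. Each later observation carries information about the change, but is disturbed by all the changes that have occurred since. For standard Gaussian features and fixed $\kappa/\sigma$, these effects balance at
$$\Delta\log(L/\Delta)=2\log p.\tag{1}$$
Under mild growth conditions on $L$, recovery is impossible below (1) and takes polynomial time above it. The positive result needs $\Delta$ to exceed a constant when single coordinates jump by a known amount. It needs $\Delta\gtrsim\log n$ when the jumps have unknown sizes and bounded energy. For known jump size, $p=n^\alpha$ with $\alpha$ large and $L=\lfloor n/\log n\rfloor$, the critical spacing is the constant $2\alpha$.

The existence of an efficient algorithm contrasts with the homogeneous model. Put all $K=n/\Delta$ changes at time one. For binary coefficients and $K$ well below $\sqrt p$, approximate recovery is possible once $\Delta$ exceeds $2\log(p/K)/\log(1+K\kappa^2/\sigma^2)$ [8]. However, the Lasso needs $\Delta\approx2\log p$ for support recovery [9], and there is evidence that efficient methods cannot improve this order [10], [11]. Spreading the changes over time removes this gap.

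Our methods build on ideas from communication theory. Successive cancellation with unequal powers reaches the information theoretic order in support detection [12] and achieves capacity for sparse superposition codes [13]. Spatial coupling has a similar effect [14], [15]. In those works the decoder knows which coordinates to decode first. Here the design is i.i.d., the jumps may be equal, and their order is unknown. Our search and its analysis through error events adapt ideas from sequential and trellis decoding [16]–[18]. Dynamic compressed sensing, for example [19], also exploits slowly changing supports, but with many measurements at each time.

Our results therefore differ from earlier change-point results in allowing spacings of smaller order than $\log p$, with a sharp constant. The price is persistence, a known starting point, and knowledge of the feature covariance and of the scale parameters.

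Section II describes the model and Section III states the results. Section IV treats binary responses, and Section V concludes. Proofs are in the appendices.

## II. MODEL

### A. Notation

We write $[k]=\{1,\dots,k\}$. Intervals of times or lags consist of integers. The coordinate vectors are $\mathbf e_j$, and $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive constants whose values may change.

### B. Problem Formulation

We observe
$$y_t=x_t^T\beta_t^*+\epsilon_t,\qquad t\in[n],$$
where the $x_t\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$ and the $\epsilon_t\sim\mathcal N(0,\sigma^2)$ are all independent, and $p\ge n$. The coefficients are deterministic. As in [1], let $\beta_0^*=0$ and $\theta_t^*=\beta_t^*-\beta_{t-1}^*$. A *change* is a pair $(t,j)$ with $\theta^*_{t,j}\ne0$, and $t$ is then a change-point. This includes $t=1$. Let $\Delta$ and $L<n/2$ be positive integers.

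**Definition 1.** A set of pairs in $[n]\times[p]$ is *$w$-correct* if it has an injective map into the set of changes that preserves coordinates, shifts times by at most $w$, and covers every change with $t\le n-2L$.

Thus a $w$-correct estimate contains no false change, and it can miss changes only in the last $2L$ observations.

### C. Assumptions on Data

We always assume A1, together with A2 or A3.

**A1.** Two changes of the same coordinate are more than $2L$ apart.

**A2.** $\Sigma=I$, each nonzero $\theta^*_t$ equals $\pm\kappa\mathbf e_j$ for some $j$, and change-points are at least $\Delta$ apart.

**A3.** The eigenvalues of $\Sigma$ lie between $1/\chi$ and $1$. Each nonzero entry of each $\theta_t^*$ has magnitude at least $\kappa$. For some $s\ge1$ and every interval $J\subseteq[n]$,
$$\sum_{t\in J}\|\theta_t^*\|^2\le\kappa^2\left(s+|J|/\Delta\right).$$

A2 implies A3 with $s=\chi=1$. Under A3, jumps are real valued, several coordinates may change together, and $\Delta$ acts as an average spacing. The estimators know $\kappa,\sigma,\Delta,L,s$ and $\Sigma$. They do not know the number, times, coordinates or signs of the changes.

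## III. CONSISTENCY

Fix a slack $\rho\in(0,1)$ and put $\eta=\rho/20$. In the algorithms and proofs we divide $y_t$ by $\kappa$, so that $\kappa=1$.

### A. Preliminary

Assume A2. If $\beta^*_{t-1}$ is subtracted from the model, the residual at time $t+u$, $u<L$, has variance at most
$$v_u=\sigma^2+1+u/\Delta .$$
Take a time $t\le n-L$, a vector $b$, a *move* $h\in\{\pm\mathbf e_j\}$, and a set of lags $U\subseteq[0,L)$. With $r_i=y_i-x_i^Tb$, define
$$Z_{t,b,h}(U)=\sum_{u\in U}\left[\frac{(h^Tx_{t+u})\,r_{t+u}}{v_u}-\frac{r_{t+u}^2}{2v_u^2}\right],\qquad H(U)=\sum_{u\in U}\frac1{v_u}.\tag{2}$$
We abbreviate $H([a,a'))$ to $H[a,a')$, and likewise for $Z$.

For a true change, the score over all lags has mean at least $\frac12H[0,L)\approx\frac\Delta2\log(L/\Delta)$. Comparing this with the cost $\log p$ of naming a coordinate suggests (1). Neighboring changes use almost the same observations, so their scores are dependent. The following lemma controls them jointly.

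**Lemma 1.** Assume A1 and A2. Let $t_1<\dots<t_k\le n-L$ be change-points with $t_k-t_1<L$, and write $Z_i=Z_{t_i,\beta^*_{t_i-1},\theta^*_{t_i}}$. For fixed sets $U_i\subseteq[0,L)$ and $0\le\lambda\le1/30$,
$$\mathbb E\exp\Big\{\lambda\sum_i\big[\tfrac12H(U_i)-Z_i(U_i)\big]\Big\}\le\exp\Big\{13\lambda^2\sum_iH(U_i)\Big\}.$$

*Proof:* See Appendix A.

### B. Results for Jumps of Known Size

At constant spacing, neighboring changes cannot always be put in the right order, and some true changes receive poor scores. The first algorithm therefore keeps a list of candidates.

It has parameters $D$ and $w$, both of order $\log n$ and specified in (10). With $Z=Z_{t,b,h}$, a move $h$ from $b$ at time $t$ pays the nonnegative penalties
$$P_1=\tfrac12\max_{0\le u\le L}\big\{\tfrac14H[0,u)-Z[0,u)\big\},\qquad P_2=\big\{(\tfrac12-\eta)H[w,L)-Z[w,L)\big\}_+ .$$
The first discourages moving a coordinate too early. The second discourages moving a coordinate that does not change.

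A *path* is a sequence $0=b_0,b_1,\dots,b_t$ whose increments are moves or zero, with any two moves of the same coordinate at least $w$ apart. Its cost at time $i$ is $(y_i-x_i^Tb_i)^2/(8\sigma^2)$, plus $P_1+P_2$ if it moves at time $i$. Its total cost is the sum over $i$.

**Algorithm 1.** Start with a list containing the path $b_0=0$. For $t=1,\dots,n-L$:

1. Extend every listed path by one step in every permitted way.
2. Among extensions with the same endpoint, keep one of least total cost.
3. Discard paths whose total cost exceeds the minimum by more than $D$.

Let $\hat\beta$ be a cheapest final path. Report the times and coordinates of its moves up to time $n-L-w$.

**Theorem 1.** Fix $\sigma/\kappa$. There is a constant $\Delta_0$, depending only on $\sigma/\kappa$, with the following property. Assume A1, A2, $\Delta\ge\Delta_0$, $\log(L/\Delta)/\log\log n\to\infty$, and
$$\Delta\log(L/\Delta)\ge(2+\rho)\log p .$$
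Then, for some $C=C(\sigma/\kappa,\rho)$ and all large $n$, there is an event $\mathcal G$ of probability at least $1-C/n$ on which:

- Algorithm 1 uses at most $n^Cp\log p$ arithmetic operations;
- its output is $(C\log n)$-correct;
- $\|\hat\beta_t-\beta^*_t\|^2\le C\kappa^2\log n$ for all $t\le n-2L$.

Moreover, the reported time $\hat t$ of any given change at $t\le n-2L$ satisfies $\mathbb P(\mathcal G,\ |\hat t-t|\ge u)\le Ce^{-u/C}$ for all $u\ge1$.

*Proof:* See Appendix B.

### C. Results for Jumps of Unknown Size

Assume A3. For a large constant $A$, put
$$\nu=s+\sigma^2/\kappa^2,\qquad\Lambda=\frac{L}{\nu\Delta},\qquad w=\lceil A\nu\log n\rceil .$$
Define the blocks $J_k=((k-1)w,kw]$, and let
$$\tilde x_t=\Sigma^{-1}x_t,\qquad\bar v_u=\frac{130\nu}{\eta}+\frac{(1+\eta)u}{\Delta},\qquad\bar H=\sum_{u=1}^L\frac1{\bar v_u}.$$

**Algorithm 2.** Start with $b^1=0$. For $k=1,\dots,\lfloor(n-L)/w\rfloor$:

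1. With $r_t=y_t-x_t^Tb^k$, compute
$$g^k=\frac1w\sum_{t\in J_k}\tilde x_tr_t,\qquad z^k=\frac1{\bar H}\sum_{u=1}^L\frac{\tilde x_{kw+u}\,r_{kw+u}}{\bar v_u}.$$
2. Report $(kw,j)$ if $j$ was not reported in block $k-1$, $|g_j^k|\ge1/2$, and $|z_j^k|\ge1-\eta$.
3. If the latest report of $j$ was in a block $k_j<k$, set $b_j^{k+1}=b_j^k+g_j^k/(k-k_j)$. Leave the other coordinates unchanged.

Set $\hat\beta_t=b^k$ for $t\in J_k$.

**Theorem 2.** There is a constant $A=A(\rho,\chi)$ such that the following holds. Assume A1, A3, $\Delta\ge A\log n$, $\Lambda\ge A$, and
$$\Delta\log\Lambda\ge(2+\rho)\chi\log p .$$
With probability at least $1-1/n$, the output of Algorithm 2 is $2w$-correct, and $\|\hat\beta_t-\beta_t^*\|^2\le48\nu\kappa^2$ for all $t\le n-2L$.

*Proof:* See Appendix C.

Given the $\tilde x_t$, Algorithm 2 takes $O(npL)$ operations.

### D. Lower Bounds

**Theorem 3.** Fix $\sigma/\kappa$. Suppose that $L=o(n)$, $L/\Delta\to\infty$, $w\ge1$, $\log w=o(\log p)$, and
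$$\Delta\log(L/\Delta)\le(2-\rho)\log p .$$
For every estimator, the minimum over models satisfying A1 and A2 of the probability of being $w$-correct tends to zero.

*Proof:* See Appendix D-A.

The SGL estimator of [1] minimizes
$$\frac1n\sum_t\Big(y_t-x_t^T\sum_{i\le t}\theta_i\Big)^2+\lambda\mathcal R(\theta),\qquad\mathcal R(\theta)=\sum_t\big\{\gamma\|\theta_t\|+(1-\gamma)\|\theta_t\|_1\big\}.\tag{3}$$

**Proposition 1.** Fix $\sigma/\kappa$, and let $\Sigma=I$, $p\ge n^2$ and $\Delta\le n/2$. Let the only nonzero increments be $\theta^*_{i\Delta}=\kappa\mathbf e_i$ for $i\le K=\lfloor n/\Delta\rfloor$. With probability tending to one, for all $\lambda>0$, all $0\le\gamma\le1$, every minimizer of (3) and all $t$,
$$\|\hat\beta_t-\beta_t^*\|^2\ge\|\beta_t^*\|^2-CK\kappa^2\sqrt{\Delta/\log p}.$$

*Proof:* See Appendix D-B.

In this model $\|\beta^*_t\|^2\ge K\kappa^2/3$ for $t\ge n/2$. When $\Delta=o(\log p)$, the SGL estimates of these coefficients are therefore asymptotically no better than zero.

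### E. Simplified Results

**Corollary 1.** Fix $\sigma/\kappa$. Let $L=\lfloor n/\log n\rfloor$, $\log p=n^{o(1)}$ and $\Delta^\circ=2\log p/\log n$. Assume A1.

(a) If $\Delta\le(1-\rho)\Delta^\circ$ and $w=n^{o(1)}$, the worst-case probability of $w$-correct recovery under A2 tends to zero for every estimator.

(b) If $\Delta\ge\max\{(1+\rho)\Delta^\circ,\Delta_0\}$, then under A2 a polynomial time estimator is $O(\log n)$-correct with probability tending to one.

(c) Let $\Delta\ge(1+\rho)\Delta^\circ$ and $\log p/\log^2n\to\infty$. Then under A3, with $\Sigma=I$ and $s=n^{o(1)}$, a polynomial time estimator is $O(s\log n)$-correct with probability tending to one.

*Proof:* Part (a) follows from Theorem 3. Assumptions A2 and A3 remain true when $\Delta$ is decreased. In (b) and (c) we may thus use the smallest permitted integer $\Delta$, which is $n^{o(1)}$. Then $\log(L/\Delta)$ and $\log\Lambda$ equal $(1-o(1))\log n$, and Theorems 1 and 2 apply. ∎

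**Remark 1.** Let $p=\lfloor n^\alpha\rfloor$ with $2\alpha\ge\Delta_0$. Under A1 and A2, with $L$ as above, every fixed spacing greater than $2\alpha$ can be handled in polynomial time. No spacing smaller than $2\alpha$ can be handled by any method. The number of change-points may be proportional to $n$.

## IV. GENERAL LINEAR MODELS

For widely spaced change-points, [1] gives parallel results for linear and general linear models. For closely spaced change-points the two can differ by an unbounded factor, because a binary response carries at most one bit.

**Proposition 2.** Let the observations be independent, with $y_t\in\{0,1\}$ and $\mathbb P(y_t=1\mid x_t)$ a function of $x_t^T\beta_t^*$. Suppose that $L=o(n)$, $L/\Delta\to\infty$, $w\ge1$, $\log w=o(\log p)$ and $\Delta\le(1-\rho)\log_2p$. Then the conclusion of Theorem 3 holds.

*Proof:* See Appendix D-A.

## V. CONCLUSION

We have found the critical spacing of persistent changes under a standard Gaussian design and attained it in polynomial time. The result covers known jump sizes when $\Delta\ge\Delta_0$, and unknown jump sizes of bounded energy when $\Delta\gtrsim\log n$. The constant $\Delta_0$ produced by our proof is large, and we have not optimized it. Spacings below $\Delta_0$, unknown jump sizes at constant spacing, and unknown $\Sigma$ remain open.

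## APPENDIX A
## PROOF OF LEMMA 1

Observations at different times are independent, so it suffices to treat the terms that involve one fixed time $t<t_k+L$.

List the changes in $[t_1,t]$ from the most recent backwards. By A1 their coordinates are distinct. Let $\xi_l$ be the inner product of $x_t$ with the $l$th jump, and let $\xi_0=\epsilon_t/\sigma$. The vector $\xi$ is standard Gaussian.

Let $\mathcal K$ contain those $l$ for which the $l$th change occurs at some $t_i$ with $t-t_i\in U_i$. For such $l$, the residual in $Z_i$ is $R_l=\sigma\xi_0+\xi_1+\dots+\xi_l$. Since $t-t_i\ge(l-1)\Delta$, we also have $a_l:=v_{t-t_i}\ge\sigma^2+l$.

Define a square matrix $G$ by $(G\xi)_l=R_l/a_l$ for $l\in\mathcal K$, with all other rows zero. Time $t$ contributes $\tau=\sum_{l\in\mathcal K}1/a_l$ to $\sum_iH(U_i)$. It contributes $\xi^TB\xi$ to $\sum_iZ_i(U_i)$, where
$$B=\tfrac12(G+G^T-G^TG).$$
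We have $\operatorname{tr}G=\tau$ and $\|G\|_F^2=\sum_{l\in\mathcal K}(\sigma^2+l)/a_l^2\le\tau$. Furthermore,
$$|(G\xi)_l|\le\frac{\sigma|\xi_0|}{\sigma^2+l}+\frac{|\xi_1|+\dots+|\xi_l|}{l}.$$
Hardy's inequality [20] states that the map from a sequence to its running averages has $\ell_2$ norm at most 2. Also $\sum_{l\ge1}\sigma^2/(\sigma^2+l)^2\le1$. Hence $\|G\|\le3$, and so
$$\operatorname{tr}B\ge\tau/2,\qquad\|B\|\le7.5,\qquad\|B\|_F\le2.5\sqrt\tau .$$
For a standard Gaussian $g$ and $|a|\le1/4$, we have $\mathbb Ee^{a(1-g^2)}\le e^{2a^2}$. Diagonalizing $B$ gives, for $\lambda\le1/30$,
$$\mathbb E\exp\{\lambda(\tau/2-\xi^TB\xi)\}\le\exp\{2\lambda^2\|B\|_F^2\}\le e^{13\lambda^2\tau}.$$
Multiplying over $t$ proves the lemma. ∎

## APPENDIX B
## PROOF OF THEOREM 1

The constants $c_0,C_1,C_2,C_3$ below depend only on $\sigma$. We take $\Delta_0$ large in terms of $\sigma$. Lemmas 2 and 3 hold for any $w=O(\log n)$ and all large $n$.

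We use three facts. First, comparison with an integral gives
$$H[0,u)\ge\Delta\log\{1+u/(v_0\Delta)\}.\tag{4}$$
Second, $2w\le L$ for large $n$, and
$$H_*:=H[w,L)\ge\Delta\log\frac{L}{\Delta(v_0+w)}=(1-o(1))\Delta\log(L/\Delta).$$
Since $(\frac12-\eta)(2+\rho)\ge1+\rho/3$, it follows that
$$p\,e^{-(1/2-\eta)H_*}\to0.\tag{5}$$
Third, $\{1+u/(a\Delta)\}^{-c\Delta}$ is nonincreasing in $\Delta$. Hence, for $\Delta\ge3/c$,
$$\sum_{u\ge0}(1+u)\{1+u/(a\Delta)\}^{-c\Delta}\le C(a,c).\tag{6}$$

### A. The Penalties of the True Path

**Lemma 2.** Let $a'\le n-L$ and $0<a'-a\le w$. Suppose that $(a,a']$ contains $k$ change-points, and let $\Pi(a,a')$ be the total penalty that $\beta^*$ pays for them. For every $q\ge0$,
$$\mathbb P\{\Pi(a,a')>C_1k+C_1q/\eta\}\le2e^{-q}.$$

*Proof:* Bound the exponential of each maximum in $P_1$ by a sum over $u$, and apply Lemma 1 with $\lambda=1/104$. By (4) and (6),
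$$\mathbb E\exp\Big\{\frac1{52}\sum_iP_{1,i}\Big\}\le\Big(\sum_{u=0}^Le^{-H[0,u)/832}\Big)^k\le C^k .$$
For $P_2$, use $e^{x_+}\le1+e^x$ and apply Lemma 1 with $\lambda=\eta/26$, taking each $U_i$ to be empty or $[w,L)$. This gives
$$\mathbb E\exp\Big\{\frac\eta{26}\sum_iP_{2,i}\Big\}\le\big(1+e^{-\eta^2H_*/52}\big)^k\le e^{\eta k/26},$$
where the last step holds for large $n$ because $H_*\to\infty$. Apply Markov's inequality to both bounds. ∎

### B. The Total Weight of Wrong Paths

Let $W=(a,a+m]$ with $1\le m\le w$ and $a+m\le n-L$. An *excursion* $\pi$ on $W$ is a sequence $b_a,\dots,b_{a+m}$ such that:

- $b_a=\beta_a^*$, and $b_t\ne\beta_t^*$ for all $t\in W$;
- its increments are moves or zero, and no coordinate moves twice.

Let $Y(\pi)$ be its cost on $W$ minus $\sum_{t\in W}\epsilon_t^2/(8\sigma^2)$. Put $M(a,m)=\sum_\pi e^{-Y(\pi)}$. Choose $c_0>0$ such that
$$\frac14\log\Big(1+\frac d{4\sigma^2}\Big)\ge c_0\Big(3+\sum_{i=1}^d\frac1i\Big)\quad\text{for all integers }d\ge1.\tag{7}$$

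**Lemma 3.** $\mathbb EM(a,m)\le C_2e^{-c_0m}$.

*Proof:* Call a coordinate $j$ *live* if it has a true change in $(a,a+m+L]$. By A1 the time $t_j$ of that change is unique.

*1) Classifying the moves.* Fix $\pi$. A move of coordinate $j$ at time $\hat t$, of either sign, is of one of three types.

- It is *false* if $j$ is not live. We then use
$$e^{-P_1-P_2}\le e^{Z[w,L)}\,e^{-(1/2-\eta)H_*}.$$
- It is *early by $u$* if $u=t_j-\hat t\ge1$. Put $u'=\min(u,L)\ge u/2$. By (4),
$$e^{-P_1-P_2}\le e^{Z[0,u')/2}f(u),\qquad f(u):=\{1+u/(2v_0\Delta)\}^{-\Delta/8}.$$
- It is *late by $u$* if $u=\hat t-t_j\ge0$. We then use $e^{-P_1-P_2}\le1$.

*2) Integrating the scores.* The expectation of the resulting bound on $e^{-Y(\pi)}$ factors over observation times $t$. At time $t$, the scores contribute a product of factors $e^{\omega\ell}$, where $\omega\in\{\frac12,1\}$ and $\ell$ is a summand of (2). Each factor belongs to a move whose coordinate has no true change in $(a,t]$.

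Consider the latest of these moves, with coordinate $j$. Every residual in the product has the form $\epsilon_t+x_t^T(\beta_t^*-b)$, where $b$ is a state of $\pi$ before that move. For such states $b_j=\beta^*_{a,j}=\beta^*_{t,j}$. Thus $x_{t,j}$ occurs only in the linear term of the last factor. Integrating it out replaces that factor by
$$\exp\{(\omega^2-\omega)r^2/(2v^2)\}\le1,$$
where $r$ and $v$ are the residual and weight in that factor. Repeating this step shows that the product has expectation at most 1. The same holds if every $\omega$ is replaced by 1.

For $t\in W$ there is also the factor $V_t^{1/2}$, where
$$V_t=\exp\Big\{-\frac{(y_t-x_t^Tb_t)^2-\epsilon_t^2}{4\sigma^2}\Big\},\qquad\mathbb EV_t=\Big(1+\frac{\|b_t-\beta_t^*\|^2}{4\sigma^2}\Big)^{-1/2}.$$
The scores retained for false moves use only times after $a+w$, so they do not contribute in $W$. Hence every $\omega$ equals $\frac12$ there. By the Cauchy–Schwarz inequality, time $t\in W$ contributes at most $(1+d_t/4\sigma^2)^{-1/4}$, where $d_t\ge1$ is the number of coordinates in which $b_t$ and $\beta_t^*$ differ.

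*3) Charging the late moves.* If $j$ is moved late by $u$, then it is wrong at times $t_j,\dots,t_j+u-1$. At a given $t$, order the coordinates that are wrong for this reason by their ages $t-t_j$. The $i$th smallest age is at least $(i-1)\Delta$, so the sum of $1/(1+\text{age}/\Delta)$ is at most $\sum_{i\le d_t}1/i$. Summing over $t$ gives
$$\sum_{t\in W}\sum_{i\le d_t}\frac1i\ \ge\ \sum_{\text{late}}\ \sum_{i=0}^{u-1}\frac1{1+i/\Delta}\ \ge\ \sum_{\text{late}}\Delta\log(1+u/\Delta).$$
Together with (7), this yields
$$\mathbb Ee^{-Y(\pi)}\le e^{-3c_0m}\prod_{\text{false}}e^{-(1/2-\eta)H_*}\prod_{\text{early}}f(u)\prod_{\text{late}}(1+u/\Delta)^{-c_0\Delta}.\tag{8}$$

*4) Summing over excursions.* An excursion assigns to each coordinate either no move, or a time and a sign. The sum of (8) is therefore at most $e^{-3c_0m}$ times a product over coordinates. By (6),
$$\sum_{u\ge0}(1+u)\{f(u)+(1+u/\Delta)^{-c_0\Delta}\}\le C_3.$$

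- By (5), the coordinates that are not live contribute at most $\exp\{2mp\,e^{-(1/2-\eta)H_*}\}\le e^{c_0m}$.
- At most $1+m/\Delta$ live coordinates have $t_j\in W$. For large $\Delta_0$, they contribute at most $(1+2C_3)^{1+m/\Delta}\le(1+2C_3)e^{c_0m}$.
- For each $u$, at most $u$ pairs $(j,\hat t)$ have $\hat t\in W$, $t_j>a+m$ and $t_j-\hat t=u$. The remaining live coordinates thus contribute at most $\exp\{2\sum_uuf(u)\}\le e^{2C_3}$.

Multiplying these bounds proves the lemma. ∎

### C. Analysis of the List

Take $\Delta_0\ge4C_1/c_0$. An interval of length $m$ or $m+1$ contains at most $1+m/\Delta$ change-points. For such an interval of length at most $w$, Lemma 2 gives
$$\mathbb P\{\Pi>C_1+c_0m/4+C_1q/\eta\}\le2e^{-q}.\tag{9}$$
Set
$$D=C_1+3(1+C_1/\eta)\log n,\qquad w=\lfloor4D/c_0\rfloor+1.\tag{10}$$
Let $X(\pi)=Y(\pi)-\Pi(a,a+m)$. This is the cost of $\pi$ minus the cost of $\beta^*$ on the same interval. Apply (9) with $q=3\log n$. By Lemma 3, $M(a,m)\le n^3e^{-c_0m}$ except with probability $C_2n^{-3}$. A union bound gives an event $\mathcal G$, of probability at least $1-(C_2+2)/n$, on which
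$$\sum_\pi e^{-X(\pi)}\le e^{D-c_0m/2}\quad\text{for all }a\text{ and all }m\le w.\tag{11}$$

Say that a path *touches* at time $t$ if $b_t=\beta_t^*$. Let $c_t^*$ be the cost of $\beta^*$ at time $t$. We show by induction that, on $\mathcal G$:

(i) the list at time $t$ contains a path $\pi_t$ ending at $\beta_t^*$, whose total cost satisfies $F_t\le F_{t-1}+c_t^*$;

(ii) no listed path has $w$ consecutive times without a touch.

First note a consequence of (ii). Consecutive touches $a<a'$ of a listed path satisfy $a'-a\le w$. On $(a,a']$, both the path and $\beta^*$ move each coordinate at most once, and their total displacements agree. Hence
$$\text{the moves in }(a,a']\text{ are the true changes there, each shifted by less than }a'-a.\tag{12}$$

Assume (i) and (ii) up to time $t-1$. By (12) and A1, extending $\pi_{t-1}$ by $\theta_t^*$ is permitted. After step 2 there is thus a path ending at $\beta_t^*$, with cost $F_t\le F_{t-1}+c_t^*$.

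Now consider an extension with a different endpoint, and let $a$ be its last touch. By (ii), $m=t-a\le w$. Its initial part up to $a$ was listed at time $a$, so it equals $\pi_a$. Its remaining part is an excursion $\pi$. Its total cost is therefore
$$F_a+\sum_{a<i\le t}c_i^*+X(\pi)\ \ge\ F_t+X(\pi).$$
By (11), $X(\pi)\ge c_0m/2-D>-D$. So the path ending at $\beta_t^*$ survives step 3, which proves (i). Any other survivor has $X(\pi)\le D$, and hence $m\le4D/c_0<w$. This proves (ii).

By (11), at most $e^{2D}$ excursions on a given interval have $X(\pi)\le D$. The list thus has at most $1+we^{2D}\le n^C$ members. Each has at most $2p+1$ extensions, whose endpoints have at most $n$ nonzero entries. Scoring the extensions and sorting them by endpoint gives the stated running time.

The final path touches after time $n-L-w$. By (12), all reported moves correspond to distinct true changes, and every change up to time $n-L-2w\ge n-2L$ is reported. The output is therefore $w$-correct. Also, (12) gives $\|\hat\beta_t-\beta_t^*\|^2\le w$ for $t\le n-2L$.

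### D. The Error of a Single Date

Suppose that $\mathcal G$ holds and that the change at $t$ is misdated by at least $u\ge1$. By (12), the final path has consecutive touches $a<t\le a'=a+m+1$ with $u\le m<w$. Its cost on $(a,a']$ is $F_{a'}-F_a$, which is at most the cost of $\beta^*$ there. At time $a'$ its residual is $\epsilon_{a'}$, and penalties are nonnegative. Its excursion on $(a,a+m]$ therefore has $Y(\pi)\le\Pi(a,a')$.

It follows that $M(a,m)\ge e^{-c_0m/2}$ or $\Pi(a,a')>c_0m/2$. By Lemma 3 and (9), this has probability at most $Ce^{-m/C}$. Sum over the at most $m+1$ values of $a$, and then over $m\ge u$. ∎

## APPENDIX C
## PROOF OF THEOREM 2

Put $\delta=\eta/4$. Here $c$ and $C$ depend only on $\chi$, and $A$ is large in terms of $\rho$ and $\chi$. The assumptions give $w/\Delta\le2\nu$ and $L\ge Aw/2$. Let $S$ be the set of coordinates that ever change, so that $|S|\le s+n/\Delta\le2n$.

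We first study an *oracle run*, in which the test $|z_j^k|\ge1-\eta$ is replaced by the condition $j\in S$. In this run, $b^k$ depends only on observations before $J_k$. We then show that the actual run coincides with it.

### A. Concentration

For $t\in J_k$, define
$$\xi_t=\{\tilde x_t(y_t-x_t^Tb^k)-(\beta_t^*-b^k)\}\,\mathbf 1\{\|\beta_t^*-b^k\|^2\le48\nu\}.$$
Given the past, $\psi^T\xi_t$ is zero or a centered product of two Gaussians. Its subexponential norm is at most $C\sqrt\nu\|\psi\|$. Let $\psi_t$ be deterministic vectors of norm at most 1, at most $m$ of which are nonzero. The proof of Bernstein's inequality [21], applied to conditional moment generating functions, gives
$$\mathbb P\Big\{\Big|\sum_t\psi_t^T\xi_t\Big|>C\sqrt{\nu mq}\Big\}\le2e^{-q},\qquad0<q\le m.\tag{13}$$
Taking $q=8\log n$ shows that the following fails with probability at most $4n^{-5}$.

**(E1)** For each $j\in S$, the average of $\xi_{t,j}$ over any run of consecutive blocks has magnitude at most $\delta$.

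For $i\ge0$, let $G_{k,i}$ contain the coordinates $j$ whose last change before $J_k$ lies in a block $l_j$ with $2^i\le k-l_j-2<2^{i+1}$. This set is deterministic, and $|G_{k,i}|\le s+2^iw/\Delta$. Given choices $k_j\in\{l_j,l_j+1\}$, let $\bar\xi_j$ be the average of $\xi_{t,j}$ over $(k_jw,(k-1)w]$. This interval contains between $2^iw$ and $2^{i+1}w$ times.

Apply (13) to $2^iw\sum_j\phi_j\bar\xi_j$, with $m=2^{i+1}w$ and $q=3|G_{k,i}|+8\log n\le m$. Take a union bound over the $2^{|G_{k,i}|}$ choices, and over $\phi$ in a $\frac12$-net of the unit sphere of size at most $5^{|G_{k,i}|}$. Except with probability $2n^{-6}$, for all $k,i$ and all choices,
$$\sum_{j\in G_{k,i}}\bar\xi_j^2\le C\nu\Big\{\frac{s+\log n}{2^iw}+\frac1\Delta\Big\}.$$
The sum of the right side over $i\le\log_2n$ is at most $C\nu/A$. We obtain:

**(E2)** For every $k$ and all choices, $\sum_i\sum_{j\in G_{k,i}}\bar\xi_j^2\le\nu$.

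### B. The Oracle Run

On (E1) and (E2), we prove by induction on $k$ that
$$\|\beta_t^*-b^k\|^2\le48\nu\quad\text{for all }t\in J_k.\tag{14}$$
In any block $l$ where (14) holds, $g^l$ is the block average of $\beta_t^*-b^l+\xi_t$. As long as this is so, each $j\in S$ behaves as follows.

Before its first change, $b_j=0$ and $|g_j|\le\delta$, so $j$ is not reported. Now suppose that $j$ changes from $\alpha$ to $\alpha+\theta$ in block $l$. Suppose also that $|b_j^l-\alpha|\le\delta$, and that any earlier report was at least $1/\delta$ blocks ago. Both conditions hold at the first change.

- If $j$ is not reported in block $l$, then $|g_j^l|<1/2$ and $b_j$ moves by at most $\delta$. Then $|g_j^{l+1}|\ge1-3\delta>1/2$. So $j$ is reported in a block $k_j\in\{l,l+1\}$, and $|b_j-\alpha|\le2\delta$ in blocks $l$ through $k_j+1$.
- No report is allowed in block $k_j+1$.
- From block $k=k_j+2$ up to and including the block of the next change, step 3 gives $b_j^k=\alpha+\theta+\bar\xi_j$, where $\bar\xi_j$ is the average over $(k_jw,(k-1)w]$. Before the block of that change, $|g^k_j|\le2\delta$, so there is no further report.

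By A1, the next change of $j$ is at least $A-2\ge1/\delta$ blocks after $k_j$. The two conditions therefore hold again at that change.

Now assume (14) for the blocks before $k$, and compare $b^k$ with $\beta^*_{(k-1)w}$. A coordinate that has not changed has no error. A coordinate that changed by $\theta$ in block $k-1$ or $k-2$ has error at most $2|\theta|$. By A3, these coordinates contribute at most $4(s+2w/\Delta)\le20\nu$ to the squared error. By (E2), all other coordinates contribute at most $\nu$.

For $t\in J_k$, A1 and A3 give $\|\beta_t^*-\beta^*_{(k-1)w}\|^2\le3\nu$. Thus $\|\beta_t^*-b^k\|^2\le42\nu+6\nu$, which is (14).

Every change up to time $n-L-2w\ge n-2L$ is reported within $2w$ of its true time, and there are no false or repeated reports. The oracle run therefore satisfies the conclusions of the theorem.

### C. Removing the Oracle

Compute $z^k$ from the oracle's $b^k$, and condition on a value of $b^k$ that satisfies (14). The observations used in $z^k$ are independent of $b^k$. By A1 and A3,
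$$\|\beta^*_{kw+u}-b^k\|\le8\sqrt\nu+\sqrt{u/\Delta},$$
so $r_{kw+u}$ has variance at most $\bar v_u$. Also,
$$\bar H\ge\frac\Delta{1+\eta}\log\frac{\eta\Lambda}{132}\ge\frac{1-\eta}{1+\eta}\,\Delta\log\Lambda .$$

Let $j\notin S$. The Gaussians $\tilde x_{t,j}$ and $r_t$ have covariance $\beta^*_{t,j}-b_j^k=0$, so they are independent. For $t=kw+u$ and $\lambda=(1-\eta)/\chi$,
$$\mathbb Ee^{\pm\lambda\tilde x_{t,j}r_t/\bar v_u}\le(1-\lambda^2\chi/\bar v_u)^{-1/2}\le e^{(1+\eta)\lambda^2\chi/(2\bar v_u)}.$$
Hence
$$\mathbb P(|z_j^k|\ge1-\eta)\le2\exp\{-(1-\eta)^3\bar H/(2\chi)\}.$$
We have $(1-\eta)^4/(1+\eta)\ge1-5\eta\ge2/(2+\rho)+\eta$. It follows that
$$\frac{(1-\eta)^3\bar H}{2\chi}\ge\log p+\frac{\eta A}{2\chi}\log n\ge\log p+8\log n .$$

Next let $j$ change in block $k$ or $k-1$. By A1, $\beta^*_{t,j}$ is constant on $[kw,kw+L]$, so $z_j^k$ has mean $\beta^*_{kw,j}-b_j^k$. The $u$th summand of $\bar Hz_j^k$ has subexponential norm at most $C/\sqrt{\bar v_u}$. By Bernstein's inequality, $z_j^k$ is within $\eta/2$ of its mean except with probability $2e^{-c\eta^2\bar H}\le2n^{-8}$. If the oracle reports $j$ in block $k$, this mean has magnitude at least $1-2\delta=1-\eta/2$. Then $|z_j^k|\ge1-\eta$.

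After a union bound over $k$ and $j$, all the failure probabilities sum to at most $1/n$. Outside these failures, the test on $z^k$ rejects every $j\notin S$ and accepts every report of the oracle. By induction on $k$, the two runs coincide. ∎

## APPENDIX D
## PROOFS OF THE LOWER BOUNDS

### A. Proof of Theorem 3 and Proposition 2

We use the change of measure argument behind the strong converse in channel coding. Put
$$R=\lceil8/\rho\rceil,\qquad K=R\lceil L/\Delta\rceil,\qquad K_1=(R-2)\lceil L/\Delta\rceil,\qquad T=K\Delta.$$
For large $n$ we have $T\le n$. For each sequence $\mathbf j=(j_1,\dots,j_K)$ of distinct coordinates, place the jump $\mathbf e_{j_i}$ at time $t_i=n-T+(i-1)\Delta+1$. These models satisfy A1 and A2. There are $p!/(p-K)!\ge(p/e)^K$ of them, and $t_i\le n-2L$ for all $i\le K_1$.

Suppose that an output is $w$-correct for one of these models. It then has at most $4w+1$ pairs within distance $w$ of any given $t_i$. For any model for which it is $w$-correct, each $j_i$ with $i\le K_1$ must occur among the pairs near $t_i$. So the output is $w$-correct for at most $N=(4w+1)^Kp^{K-K_1}$ models.

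Let $\mathbb P_{\mathbf j}$ be the law of the data. Let $\mathbb Q$ be the law obtained by replacing the last $T$ responses with independent $\mathcal N(0,\sigma^2+K)$ variables. Then
$$\log\frac{d\mathbb P_{\mathbf j}}{d\mathbb Q}\le\frac T2\log\Big(1+\frac K{\sigma^2}\Big)+\sum_{t>n-T}\frac{y_t^2}{2(\sigma^2+K)}.$$
Under $\mathbb P_{\mathbf j}$, the $y_t$ are independent centered Gaussians of variance at most $\sigma^2+K$. By Chebyshev's inequality, the right side is at most
$$\Gamma=\tfrac T2\log(1+K/\sigma^2)+T$$
except with probability $2/T$. The success probability of any estimator, averaged over $\mathbf j$, is therefore at most
$$\frac2T+\frac{e^\Gamma N}{(p/e)^K}\le\frac2T+\exp\Big\{K\Big[\frac\Gamma K+1+\log(4w+1)-\Big(1-\frac\rho4\Big)\log p\Big]\Big\}.\tag{15}$$
The assumptions imply $\Delta=o(\log p)$, and hence $\Gamma/K\le(1-\rho/2+o(1))\log p$. Thus (15) tends to zero, which proves Theorem 3.

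For Proposition 2, let the last $T$ responses under $\mathbb Q$ be fair coin flips. Then $d\mathbb P_{\mathbf j}/d\mathbb Q\le2^T$. So (15) holds with $\Gamma/K=\Delta\log2\le(1-\rho)\log p$, and it again tends to zero. ∎

### B. Proof of Proposition 1

Let $X_j\in\mathbb R^n$ be the $j$th feature column, and put $\mu=\frac12\sqrt{\log p}$. We first show that, with probability tending to one,
$$\text{for every }r\in\mathbb R^n,\text{ at least }n\text{ columns satisfy }|X_j^Tr|\ge\mu\|r\|.\tag{16}$$
This is a form of the quotient property of Gaussian matrices [22].

Except with probability $1/p$, all columns have norm at most $B=\sqrt n+2\sqrt{\log p}$. For a fixed unit vector $r$ and large $p$, the number of columns with $|X_j^Tr|\ge\mu+1$ is binomial with mean at least $p^{3/4}\ge2n$. It is below $n$ with probability at most $\exp(-p^{3/4}/8)$. A $(1/B)$-net of the unit sphere needs at most $(3B)^n=\exp\{o(p^{3/4})\}$ points. A union bound over the net proves (16).

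Let $\hat\theta$ minimize (3), and let $r$ be its residual vector. Write $\tilde X\theta$ for the vector of fitted values of $\theta$. Optimality gives
$$\tfrac2n\langle r,\tilde X\theta\rangle\le\lambda\mathcal R(\theta)\quad\text{for all }\theta,$$
with equality at $\hat\theta$.

Put $a=\gamma/\sqrt K+1-\gamma$. Choose $K$ columns from (16). Let $\theta_1$ equal the sign of $X_j^Tr$ on these columns, and let all other entries of $\theta$ vanish. Then $\mathcal R(\theta)\le Ka$, so $\frac2n\mu\|r\|\le\lambda a$. The equality case now gives
$$\lambda\mathcal R(\hat\theta)=\tfrac2n\langle r,y-r\rangle\le\tfrac2n\|r\|\|y\|\le\lambda a\|y\|/\mu .$$

For any vector $v$, we have $\langle v,\beta_t^*\rangle\le\min\{\sqrt K\|v\|,\|v\|_1\}$. Applying this to each increment of $\hat\beta$ gives $a\langle\hat\beta_t,\beta_t^*\rangle\le\mathcal R(\hat\theta)$. Therefore
$$\|\hat\beta_t-\beta_t^*\|^2\ge\|\beta_t^*\|^2-2\|y\|/\mu .$$
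Finally, $\|y\|^2\le2n(K+\sigma^2)\le4(1+\sigma^2)K^2\Delta$ with probability at least $1-2/n$. Neither this event nor (16) depends on $\lambda$ or $\gamma$. ∎

## REFERENCES

[1] B. Zhang, J. Geng and L. Lai, "Change-point estimation in high dimensional regression models."

[2] A. Rinaldo, D. Wang, Q. Wen, R. Willett and Y. Yu, "Localizing changes in high-dimensional regression models," arXiv:2010.10410.

[3] D. Wang, Z. Zhao, K. Lin and R. Willett, "Statistically and computationally efficient change point localization in regression settings," arXiv:1906.11364.

[4] W. Li, D. Wang and A. Rinaldo, "Divide and conquer dynamic programming: An almost linear time change point detection methodology in high dimensions," in *Proc. ICML*, 2023.

[5] F. Gao and T. Wang, "Sparse change detection in high-dimensional linear regression," arXiv:2208.06326.

[6] H. Cho, T. Kley and H. Li, "Detection and inference of changes in high-dimensional linear regression with non-sparse structures," arXiv:2402.06915.

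[7] H. Cho and H. Li, "Covariance scanning for adaptively optimal change point detection in high-dimensional linear models," arXiv:2507.02552.

[8] G. Reeves, J. Xu and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," arXiv:1903.05046.

[9] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[10] D. Gamarnik and I. Zadik, "Sparse high-dimensional linear regression. Estimating squared error and a phase transition," *Ann. Statist.*, vol. 50, 2022.

[11] A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein and I. Zadik, "The Franz–Parisi criterion and computational trade-offs in high dimensional statistics," in *Proc. NeurIPS*, 2022.

[12] A. K. Fletcher, S. Rangan and V. K. Goyal, "Ranked sparse signal support detection," arXiv:1110.6188.

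[13] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[14] D. L. Donoho, A. Javanmard and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," arXiv:1112.0708.

[15] C. Rush, K. Hsieh and R. Venkataramanan, "Capacity-achieving spatially coupled sparse superposition codes with AMP decoding," arXiv:2002.07844.

[16] R. M. Fano, "A heuristic discussion of probabilistic decoding," *IEEE Trans. Inf. Theory*, vol. 9, 1963.

[17] A. J. Viterbi, "Error bounds for convolutional codes and an asymptotically optimum decoding algorithm," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[18] S. J. Simmons, "Breadth-first trellis decoding with adaptive effort," *IEEE Trans. Commun.*, vol. 38, 1990.

[19] J. Ziniel and P. Schniter, "Dynamic compressive sensing of time-varying signals via approximate message passing," arXiv:1205.4080.

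[20] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed. Cambridge Univ. Press, 1952.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[22] P. Wojtaszczyk, "Stability and instance optimality for Gaussian measurements in compressed sensing," *Found. Comput. Math.*, vol. 10, 2010.
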